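# Random Density Dependence and the Limits of Constant Escapement in the Ricker Model

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A constant escapement policy harvests whatever part of a renewable stock exceeds a fixed level. With linear utility, such a policy is optimal when growth is concave. Mendelssohn and Sobel (1980, Theorem 4.4) showed that it remains optimal for a dome-shaped growth curve, concave up to its mode, if the environment only rescales the curve vertically. Their Theorem 4.5 proposes an extension in which the mode may move. This paper determines how far the mode of a Ricker (1954) curve may move, and how much yield can be lost when it moves farther.

Let $x_t$ be the stock at the start of period $t$, with $x_1=x>0$. A *policy* $\pi$ selects an escapement $y_t\in[0,x_t]$ as a measurable function of past shocks, and $x_t-y_t$ is harvested. Then

$$x_{t+1}=s(y_t,D_t)=a_ty_te^{-b_ty_t},\tag{1.1}$$

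where the pairs $D_t=(a_t,b_t)$ are independent copies of $D=(a,b)$. The productivity $a$ is positive and integrable. The coefficient of density dependence $b$ lies in $[1,\beta]$, so the mode $1/b$ varies by a factor of at most $\beta$. The joint law of $a$ and $b$ is otherwise arbitrary.

The criteria are discounted yield and average gain:

$$V_\alpha(\pi\mid x)=E\sum_{t=1}^\infty\alpha^{t-1}(x_t-y_t)\quad(0<\alpha<1),\qquad V_1(\pi\mid x)=\liminf_{n\to\infty}\frac1nE\sum_{t=1}^n(x_t-y_t).$$

The *policy with level* $z\in[0,\infty]$ chooses $x_t\wedge z=\min(x_t,z)$. Its escapements are written $y_t^z$ and its value $V_\alpha(z\mid x)$. Put

$$F_\alpha(x)=\sup_\pi V_\alpha(\pi\mid x),\qquad C_\alpha(x)=\sup_zV_\alpha(z\mid x).$$

The level may thus be tailored to the law of $D$, the criterion, and the initial stock. The *loss factor* $L_\alpha(\beta)$ is the least $L\ge1$ such that $F_\alpha(x)\le LC_\alpha(x)$ for all $x>0$ and all laws of the kind described. For this model we prove the following.

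1. For each $0<\alpha\le1$, $L_\alpha(\beta)=1$ if and only if $\beta\le3+2\sqrt2$.
2. For each fixed $\alpha<1$, $L_\alpha(\beta)$ has exact order $\beta/\log\beta$ as $\beta\to\infty$.
3. For average gain, $F_1\le73\kappa C_1$, where $\kappa=\beta/Eb$ is the peak-to-mean ratio of density dependence. The order $\kappa$ cannot be improved. No bound in terms of $\kappa$ alone holds when $\alpha<1$.
4. For large $\beta$, $c\sqrt{\beta/\log\beta}\le L_1(\beta)\le13\sqrt\beta$, where $c>0$ is an absolute constant.

The fourth statement determines the exponent of $\beta$ but leaves a gap of order $\sqrt{\log\beta}$.

## 2. New Features of the Results

The results depart from earlier work in four ways. First, optimality is proved for curves that are neither concave nor multiples of one curve. Reed (1979) treats concave growth with multiplicative shocks. Within (1.1), Theorem 4.4 of Mendelssohn and Sobel is the case $\beta=1$. Hening (2021) studies long-run yields in the stochastic Ricker model, including constant effort when both coefficients are random, and identifies an optimal threshold when that threshold is self-sustaining. No self-sustainability is assumed here. The test in Lemma 4.1 is close in spirit to the signed-ratio monotonicity of Quah and Strulovici (2012).

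Second, the range $\beta\le3+2\sqrt2$ is shown to be maximal. As a by-product, Theorem 4.5 of Mendelssohn and Sobel is false as stated, even for Ricker curves. Senge (2026) reports threshold rules for hump-shaped recruitment, including versions with a harvest cap and with the average criterion. Theorem 4.2 shows that such results require some restriction on how the curve varies with the shock.

Third, constant escapement is evaluated where it is not optimal. In the related dividend problem, Cohen and Young (2020) bound the loss from a single barrier near a diffusion limit. The bounds here are uniform over shock distributions, and we know of no earlier bounds of this kind for harvesting. The proofs use the familiar balance between logarithmic growth and density dependence, which also appears in Hening (2021). For average gain, they combine it with the time a random walk needs to repair a population crash.

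Finally, the threshold and the square root belong to the Ricker form. Section 7 shows that both fail for general domes. The examples in Sections 4–7 use very large productivities. They mark the limits of distribution-free theorems and are not estimates for actual fisheries.

## 3. Assumptions

In Sections 4–6, $s$ is given by (1.1) and

(3.1) $a>0$ and $Ea<\infty$;

(3.2) $1\le b\le\beta$.

If $b$ is bounded away from zero and infinity, (3.2) is a choice of units. Write $\bar b=Eb$, $\kappa=\beta/\bar b$, and

$$H(y)=H_\alpha(y)=\alpha Es(y,D)-y.$$

The function $H$ is continuous and $H(y)/y$ is nonincreasing. Since $Ex_t\le Ea$ for $t\ge2$, rearrangement gives

$$V_\alpha(\pi\mid x)=x+E\sum_{t=1}^\infty\alpha^{t-1}H(y_t)\quad(\alpha<1),\qquad V_1(\pi\mid x)=\liminf_n\frac1nE\sum_{t=1}^nH(y_t).\tag{3.3}$$

Both $H$ and every $s(\cdot,d)$ decrease on $[1,\infty)$. Replacing each $y_t$ by $y_t\wedge1$ therefore preserves feasibility and does not reduce (3.3). In upper bounds for $F_\alpha$ we may assume

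(3.4) $y_t\le1$ for all $t$.

## 4. Optimal Policies

With $n$ periods remaining, the optimal value satisfies $f_0\equiv0$ and

$$f_n(x)=x+\max_{0\le y\le x}J_n(y),\qquad J_n(y)=\alpha Ef_{n-1}(s(y,D))-y.\tag{4.1}$$

Let $v(y)=ye^{-y}$ on $[0,1]$. This function is increasing and concave, so its inverse $\chi$ is increasing and convex.

**Lemma 4.1.** *For $b\ge1$, $ye^{-by}$ is a concave function of $v(y)$ on $0\le y\le1$ if and only if $b\le3+2\sqrt2$.*

*Proof.* For $y<1$, its derivative with respect to $v$ is

$$q_b(y)=\frac{(1-by)e^{-(b-1)y}}{1-y},$$

and

$$q_b'(y)=\frac{(b-1)e^{-(b-1)y}}{(1-y)^2}\,[(by-1)(1-y)-1].\tag{4.2}$$

The maximum of $(by-1)(1-y)$ is $(b-1)^2/(4b)$. It is at most $1$ exactly when $b\le3+2\sqrt2$. ∎

**Theorem 4.1.** *Assumptions (3.1), (3.2), $\beta\le3+2\sqrt2$, and $0<\alpha\le1$ imply:*

(a) *for each $n$, a decision of the form $x\wedge x_n^0$ is optimal in (4.1);*

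(b) *there is a level $z$ with $V_\alpha(z\mid x)=F_\alpha(x)$ for all $x>0$.*

*Proof.* (a) Suppose $f$ is continuous, concave, and nondecreasing, with $0\le f(x)\le x+\text{const}$. Put $J(y)=\alpha Ef(s(y,D))-y$. Lemma 4.1 and convexity of $\chi$ make $J\circ\chi$ concave, and $J$ decreases on $[1,\infty)$. Hence $J$ has a maximizer $z\le1$, is nondecreasing to its left, and is nonincreasing to its right.

On $[0,z]$, $J=(J\circ\chi)\circ v$ is a concave nondecreasing function of a concave function, so it is concave. Thus $x\wedge z$ maximizes $J$ on $[0,x]$, and $x+J(x\wedge z)$ has the properties assumed of $f$. Induction proves (a).

(b) If $\alpha<1$, then $f_n\to F_\alpha$ uniformly. The preceding argument applies to $f=F_\alpha$ and yields $F_\alpha(x)=x+J(x\wedge z_\alpha)$ for some $z_\alpha\le1$. Iterating this identity shows that $z_\alpha$ is optimal.

For average gain we use the vanishing discount method (cf. Schäl, 1993). Put

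$$w_\alpha(x)=F_\alpha(x)-x,\qquad u_\alpha=w_\alpha(1)-w_\alpha,\qquad\gamma_\alpha=(1-\alpha)w_\alpha(1)\in[0,Ea].$$

The function $u_\alpha$ is nonincreasing, vanishes on $[z_\alpha,\infty)$, and satisfies

$$\gamma_\alpha+\alpha Eu_\alpha(s(x\wedge z_\alpha,D))=H_\alpha(x\wedge z_\alpha)+u_\alpha(x).$$

By Helly's selection theorem there is a sequence $\alpha_k\uparrow1$ along which $z_{\alpha_k}\to z$, $\gamma_{\alpha_k}\to\gamma$, and $u_{\alpha_k}\to\tilde u$ pointwise in $[0,\infty]$. The lower Cesàro limit of a bounded sequence does not exceed its lower Abel limit, so $F_1(x)\le\gamma$.

Let $u(x)=\tilde u(x+)$. This function is lower semicontinuous, and $x_k\to x$ implies $\liminf u_{\alpha_k}(x_k)\ge u(x)$. Apply Fatou's lemma first as $k\to\infty$ and then as the initial stock decreases to $x$. The result is

$$\gamma+Eu(s(x\wedge z,D))\le H_1(x\wedge z)+u(x).\tag{4.3}$$

Iteration gives $V_1(z\mid x)\ge\gamma$ for every $x>x^*$, where $x^*=\inf\{x:u(x)<\infty\}\le z$.

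It remains to treat $x\le x^*$ when $x^*>0$ and $\gamma>0$. By (4.3), $s(x'\wedge z,D)\ge x^*$ almost surely for each $x'>x^*$. Letting $x'\downarrow x^*$ gives $\log a\ge bx^*$ almost surely. If equality held almost surely, $H_1$ would be nonpositive on $[x^*,\infty)$. That interval contains all escapements from a start above $x^*$, which would force $\gamma\le0$. Hence $P\{\log a>bx^*+\varepsilon\}>0$ for some $\varepsilon>0$.

While $x_t\le x^*$ there is no harvest and $x_{t+1}\ge x_te^{x^*-x_t}$. A path that never exceeded $x^*$ would therefore converge to $x^*$, and a sufficiently late shock with $\log a>bx^*+\varepsilon$ would carry it above $x^*$. So the stock almost surely enters $(x^*,\infty)$. Harvests are nonnegative, and the strong Markov property and Fatou's lemma give $V_1(z\mid x)\ge\gamma$. ∎

**Theorem 4.2.** *Let $\beta>3+2\sqrt2$ and $0<\alpha\le1$.*

(a) *For some two-point law satisfying (3.1) and (3.2), no rule $x\wedge x_2^0$ is optimal in (4.1) with $n=2$.*

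(b) *For some three-point law satisfying (3.1) and (3.2), and some $x$, $C_\alpha(x)<F_\alpha(x)$. Thus $L_\alpha(\beta)>1$.*

*Proof.* By (4.2), there are $1/\beta<p_1<p_2<1$ such that $q_\beta$ decreases on $[0,p_1]$, increases on $[p_1,p_2]$, and decreases to $-\infty$ on $[p_2,1)$. Also $q_\beta(p_1)<0$. Let

$$W(y)=cye^{-y}+ye^{-\beta y},$$

with $c$ slightly smaller than $-q_\beta(p_1)$. The derivative $W'$ has the sign of $c+q_\beta$ on $[0,1)$ and is negative on $[1,\infty)$. Hence $W$ has exactly three critical points, $1/\beta<\zeta_1<\zeta_2<\zeta_3<1$. The first two merge as $c\uparrow-q_\beta(p_1)$, so we may assume

$$W(\zeta_2)<W(\zeta_1)<W(\zeta_3)=\max W.$$

(a) Let $D$ equal $(Kc,1)$ or $(K,\beta)$ with equal probabilities. Then $J_2(y)=\alpha KW(y)/2-y$. For large $K$, every optimal decision at $x=\zeta_2$ is below $\zeta_2$, and every optimal decision at $x=\zeta_3$ is above $\zeta_2$. No rule $x\wedge x_2^0$ does both.

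(b) Give each of these two shocks probability $(1-p)/2$. With probability $p$ let the curve be $\sigma(y)=a_0ye^{-\beta y}$, where $a_0$ is chosen so that $\sigma(\zeta_3)=\zeta_2$. Start from $x=\zeta_3$.

Put $\Delta=W(\zeta_3)-W\ge0$. For a given policy, let $\Lambda$ be $(1-\alpha)\sum\alpha^{t-1}E\Delta(y_t)$ if $\alpha<1$, and the upper Cesàro limit of $E\Delta(y_t)$ if $\alpha=1$.

Consider the policy that leaves $\zeta_1$ after the shock $\sigma$ and leaves $\zeta_3$ in all other periods. It is feasible for large $K$, because $\sigma(\zeta_1)>\sigma(\zeta_3)>\zeta_1$. It has $\Lambda=\alpha p\Delta(\zeta_1)$.

Choose $\delta$ strictly between $\Delta(\zeta_1)$ and $\Delta(\zeta_2)$. Choose a closed interval $I$, with $\zeta_3$ in its interior, on which $\sigma<\min I$ and $\Delta\circ\sigma\ge\delta$. Let $\varepsilon>0$ be the infimum of $\Delta$ outside $I$. A level $z<\min I$ has $\Lambda\ge\varepsilon$. A level $z\ge\min I$ has

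$$E\Delta(y_{t+1}^z)\ge p\delta\,P\{y_t^z\in I\}\ge p\delta\,(1-E\Delta(y_t^z)/\varepsilon),$$

whence $\Lambda\ge\alpha p\delta/(1+p\delta/\varepsilon)$. For small $p$, both bounds exceed $\alpha p\Delta(\zeta_1)$ by an amount independent of $z$ and $K$.

Finally, $H-\alpha(1-p)KW/2=\alpha p\sigma-y$ is bounded above everywhere and bounded below on $[0,1]$, uniformly in $K$. The claim follows from (3.3) for large $K$. ∎

In (a), let the sign of a normal random variable select the curve. Each curve is continuous and pseudoconcave, and the normal density is among the totally positive densities admitted by Mendelssohn and Sobel. The hypotheses of their Theorem 4.5 then hold and its conclusion fails. The reason is that a condition on the law of the shock says nothing about how the curve depends on the shock.

## 5. The Loss with Discounting

Three comparisons are needed. Each holds for every horizon $n$ and every $0<\alpha\le1$.

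**Lemma 5.1.** *Let $\phi$ be nonnegative and nondecreasing on $[0,Z]$. For each $d$, let $\hat s(\cdot,d)$ be nondecreasing and at least $s(\cdot,d)$ on $[0,Z]$. Define $\hat y_1=\hat x\wedge Z$ and $\hat y_{t+1}=\hat s(\hat y_t,D_t)\wedge Z$, where $\hat x\ge x$. Then every policy satisfies*

$$E\sum_{t=1}^n\phi(y_t)1\{y_t\le Z\}\le E\sum_{t=1}^n\phi(\hat y_t).$$

*Proof.* Call the right side $u_n(\hat x)$. It is nondecreasing in $n$ and $\hat x$, and constant for $\hat x\ge Z$. Use induction on $n$. If $y_1\le Z$, the left side is at most

$$\phi(y_1)+Eu_{n-1}(s(y_1,D))\le u_n(y_1)\le u_n(x).$$

If $y_1>Z$, it is at most $u_{n-1}(Z)\le u_n(Z)=u_n(x)$. ∎

The next two lemmas bound the returns from small and large escapements, respectively. Let $z_1$ maximize $H$ on $[0,1/(2\beta)]$.

**Lemma 5.2.** *If $\theta\ge1/\beta$, every policy satisfies*

$$E\sum_{t=1}^nH(y_t)1\{y_t\le\theta\}\le3\beta\theta\,E\sum_{t=1}^nH(y_t^{z_1}).$$

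*Proof.* On $[0,1/\beta]$ every $s(\cdot,d)$ is increasing and concave. So $H$ is nonnegative and nondecreasing on $[0,z_1]$. If $z_1=0$, then $H\le0$ everywhere and the claim is immediate.

Let $\lambda=3\beta\theta\ge3$. If $z_1=1/(2\beta)$, then $\theta\le\lambda z_1$. If $z_1$ is interior, then $H'(z_1)=0$. The inequality $e^{-2u}\le1-u$ on $[0,\frac12]$ then gives

$$\alpha E[ae^{-3bz_1}]\le\alpha E[a(1-bz_1)e^{-bz_1}]=1,$$

so $H\le0$ beyond $\lambda z_1$. In both cases, since $H(y)/y$ is nonincreasing,

$$H(y)1\{y\le\theta\}\le\lambda H(y/\lambda)1\{y\le\lambda z_1\}.$$

Apply Lemma 5.1 with $Z=\lambda z_1$, $\phi(y)=\lambda H(y/\lambda)$, $\hat s(y,d)=\lambda s(y/\lambda,d)$, and $\hat x=\lambda x$. Then $\hat y_t=\lambda y_t^{z_1}$. ∎

**Lemma 5.3.** *Let $0<z\le1$, $\ell>0$, and $\rho=e^\ell/z+\bar b/E(b\wedge\ell)$. If $H(z)\ge0$, every policy obeying (3.4) satisfies*

$$E\sum_{t=1}^nH(y_t)1\{y_t>z\}\le\rho\,E\sum_{t=1}^nH(y_t^z).$$

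*If $H(z)<0$, the left side is nonpositive.*

*Proof.* Run both policies with the same shocks and put $\psi_t=\log^+(zy_t/y_t^z)$. Then $\psi_1=0$. If $y_{t+1}^z=z$, then $\psi_{t+1}=0$. Otherwise

$$y_{t+1}/y_{t+1}^z\le(y_t/y_t^z)\exp(b_ty_t^z-b_ty_t).$$

In either case $\psi_{t+1}\le(\psi_t-b_ty_t)^++b_ty_t^z$. Summation gives

$$E\sum_{t=1}^n(\psi_t\wedge b_ty_t)\le\bar b\,E\sum_{t=1}^ny_t^z.$$

If $\psi_t\ge\ell$, then $\psi_t\wedge b_ty_t\ge(b_t\wedge\ell)y_t$, and $b_t$ is independent of $(\psi_t,y_t)$. If $\psi_t<\ell$, then $y_t\le e^\ell y_t^z/z$. Therefore $E\sum y_t\le\rho E\sum y_t^z$. To finish, use $H(y)\le yH(z)/z$ for $y>z$ and the reverse inequality for $y\le z$. ∎

**Theorem 5.1.** *For $0<\alpha<1$ and $\beta\ge3$,*

$$\frac{\alpha(1-\alpha)}{e}\cdot\frac{\beta}{1+\log\beta}\le L_\alpha(\beta)\le\frac{8\beta}{\log\beta}.$$

*The lower bound already follows from two-point laws with $\kappa$ arbitrarily close to $1$.*

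*Proof.* A discounted sum is a positive mixture of finite-horizon sums, so Lemmas 5.2 and 5.3 hold with weights $\alpha^{t-1}$. Take $\theta=z=1/\log\beta$ and $\ell=\frac12\log\beta$. Since $b\wedge\ell\ge b\ell/\beta$ and $(\log\beta)^2\le3\sqrt\beta$,

$$3\beta\theta+\rho\le\frac{3\beta}{\log\beta}+\sqrt\beta\log\beta+\frac{2\beta}{\log\beta}\le\frac{8\beta}{\log\beta}.$$

By (3.3), $F_\alpha(x)-x\le(8\beta/\log\beta)(C_\alpha(x)-x)$. This implies the upper bound.

For the lower bound, let $D=(e\beta,\beta)$ with probability $1-p$ and $D=(p^{-2},1)$ with probability $p$. Then $\kappa\to1$ as $p\to0$. Start from $x=(1+\log\beta)/\beta$, the positive fixed point of the first curve.

That curve lies above the diagonal on $(0,x)$, so $y_t^z=x\wedge z$ until the first rare shock. Hence $E(y_t^z\wedge1)\le x+pt$. Since $Es(y,D)\le1+p^{-1}(y\wedge1)$,

$$\limsup_{p\to0}pC_\alpha(x)\le\alpha x/(1-\alpha).$$

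Another policy takes $y_1=1/\beta$, which gives $x_2=1$ with probability $1-p$. In that event it takes $y_2=1$ and harvests everything in period $3$. Thus $pF_\alpha(x)\ge\alpha^2(1-p)/e$. Divide and let $p\to0$. ∎

## 6. The Loss in Average Gain

The last example exploits the initial stock. Under average gain, a policy that repeatedly leaves large escapements must also wait out the crashes they cause. This leads to a much smaller bound.

Let $S_t=\log a_1+\cdots+\log a_t$, with $S_0=0$. For $j<t$, every policy satisfies

$$\log y_t\le\log y_j+S_{t-1}-S_{j-1}-\sum_{i=j}^{t-1}b_iy_i,\tag{6.1}$$

with equality if nothing is harvested in periods $j+1,\dots,t$.

In the next two lemmas, suppose $\alpha=1$ and $E\log a>0$. Define

$$U(r)=E\min\{t\ge0:S_t\ge r\}.$$

A random walk with positive mean has finite expected passage times (Gut, 2009, Chapter 3). The function $U$ is nondecreasing, is subadditive on $[0,\infty)$, and vanishes on $(-\infty,0]$. For $0<r'\le r$ we have $U(r)\le\lceil r/r'\rceil U(r')$. Therefore

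$$U(r')\ge\frac{r'}{2r}U(r)\qquad(r>0,\ r'\le r).\tag{6.2}$$

**Lemma 6.1.** *For every $z>0$ and $x>0$, $H(z)\le2U(\beta z)\,C_1(x)$.*

*Proof.* Let $T_0=0$, and let $T_{k+1}$ be the first $t>T_k$ with $S_t\ge S_{T_k}+\beta z$. Call periods $T_k+1,\dots,T_{k+1}$ the $k$th *block*. Let $Y_k$ and $Y_k'$ be the sums of $y_t^z$ and $y_{t+1}^z$, respectively, over that block. Put $d_k=\log(z/y_{T_k+1}^z)\ge0$.

If no term of $Y_k'$ equals $z$, equality in (6.1) gives $d_{k+1}\le d_k+\beta Y_k-\beta z$. Otherwise $Y_k'\ge z$. Apply (6.1) from the last term equal to $z$. Because $S_{T_{k+1}}$ is a running maximum, this gives $d_{k+1}\le\beta Y_k$. In both cases

$$d_{k+1}\le d_k+\beta(Y_k+Y_k')-\beta z.$$

Summing over blocks,

$$kz\le d_0/\beta+2\sum_{t\le T_k+1}y_t^z.$$

The strong law gives $T_k/k\to U(\beta z)$. Hence $\liminf n^{-1}\sum_{t\le n}y_t^z\ge z/(2U(\beta z))$ almost surely, and Fatou's lemma gives the same bound for expectations. If $H(z)>0$, the claim follows from $H(y)\ge yH(z)/z$ on $[0,z]$. Otherwise it is trivial. ∎

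**Lemma 6.2.** *Let $\theta=3/\bar b$. Every policy obeying (3.4) satisfies*

$$\limsup_n\frac1nE\sum_{t=1}^nU(\beta y_t)1\{y_t>\theta\}\le32\kappa.$$

*Proof.* We may suppose $\theta<1$. Since $\log u\le u/e$,

$$\log(y/\theta)\le\bar by/8.\tag{6.3}$$

The function $B(y)=E[b\,1\{\log a\ge by/2\}]$ is nonincreasing and left-continuous. Let $y^\circ$ be the largest $y\in[\theta,1]$ with $B(y)\ge\bar b/2$, and let $y^\circ=\theta$ if there is none. We show that each of the ranges $(y^\circ,1]$ and $(\theta,y^\circ]$ contributes at most $16\kappa$.

*Escapements above $y^\circ$.* In such a period put

$$r_t=\left(\frac{b_ty_t}2-\frac{\bar by_t}8\right)1\{\log a_t<b_ty_t/2\},\qquad\tau_t=\min\{j\ge0:S_{t+j}-S_t\ge r_t\}.$$

In all other periods put $\tau_t=0$. For $0\le j<\tau_t$, (6.1) and (6.3) give

$$\log y_{t+1+j}<\log y_t-b_ty_t/2+r_t\le\log\theta.$$

So the runs $\{t+1,\dots,t+\tau_t\}$ are disjoint, and $\sum_{t\le n}(\tau_t\wedge m)\le n+m$ for every $m$. Since $r_t\le\beta$, each $\tau_t$ is stochastically dominated by the integrable passage time to $\beta$. Letting $n\to\infty$ and then $m\to\infty$ yields

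$$\limsup_n\frac1nE\sum_{t\le n}\tau_t\le1.$$

Now condition on $D_1,\dots,D_{t-1}$ and suppose $y_t=y>y^\circ$. The conditional mean of $r_t$ is at least $(\bar b-B(y))y/2-\bar by/8\ge\bar by/8$. The conditional mean of $\tau_t$ equals that of $U(r_t)$, which by (6.2) is at least

$$\frac{U(\beta y)}{2\beta y}\cdot\frac{\bar by}8=\frac{U(\beta y)}{16\kappa}.$$

This range therefore contributes at most $16\kappa$.

*Escapements in $(\theta,y^\circ]$.* Suppose this range is nonempty, so that $B(y^\circ)\ge\bar b/2$. Put

$$r=\beta y^\circ,\qquad N=\log(y^\circ/\theta),\qquad M_t=\max_{0\le j\le t}S_j.$$

Apply Lemma 5.1 with $Z=y^\circ$, $\phi(y)=1\{y>\theta\}$, $\hat s(y,D)=ay$, and $\hat x=\max(x,y^\circ)$. Then $\hat y_t=y^\circ\exp(S_{t-1}-M_{t-1})$. Hence the expected number of periods $t\le n$ in this range is at most

$$Q_n=\sum_{t=1}^nP\{M_{t-1}-S_{t-1}<N\}.$$

When $M_{t-1}-S_{t-1}<N$, we have $M_t-M_{t-1}\ge(\log a_t-N)^+$. By (6.3),

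$$E[(\log a-N)^+\wedge r]\ge B(y^\circ)y^\circ/2-N\ge\bar by^\circ/8=r/(8\kappa).$$

Consequently

$$\frac r{8\kappa}Q_n\le E\sum_{t=1}^n[(M_t-M_{t-1})\wedge r].$$

Use the blocks of Lemma 6.1 with $z=y^\circ$. The summands on the right total at most $2r$ in each block. By the elementary renewal theorem, the expected number of blocks meeting $\{1,\dots,n\}$ is $n/U(r)+o(n)$. Thus $\limsup Q_n/n\le16\kappa/U(r)$. Since $U(\beta y_t)\le U(r)$ in this range, it also contributes at most $16\kappa$. ∎

**Theorem 6.1.** *Assumptions (3.1) and (3.2) imply $F_1(x)\le73\kappa\,C_1(x)$ for every $x>0$.*

*Proof.* Consider a policy obeying (3.4).

Suppose first that $-\infty\le E\log a\le0$. Then $\max_{t\le n}S_t=o(n)$ almost surely. If $t\le n$ is the last period with $y_t\ge\varepsilon$, (6.1) gives $\sum_{i<t}y_i\le S_{t-1}+\log(1/\varepsilon)$. As $\varepsilon>0$ is arbitrary, $n^{-1}\sum_{t\le n}y_t\to0$ almost surely and in mean. Since $H(y)\le yEa$, we get $F_1(x)=0$.

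If $E\log a>0$, split the sum in (3.3) at $\theta=3/\bar b$. By Lemma 5.2, the lower limit of the part with $y_t\le\theta$ is at most $9\kappa C_1(x)$. By Lemmas 6.1 and 6.2, the upper limit of the remainder is at most $64\kappa C_1(x)$. ∎

**Corollary 6.1.** *For every $\beta\ge1$, $L_1(\beta)\le13\sqrt\beta$.*

*Proof.* If $\bar b\ge6\sqrt\beta$, use Theorem 6.1. Otherwise use Lemmas 5.2 and 5.3 with $\theta=z=\beta^{-1/2}$ and $\ell=1$. Their factors total at most $(3+e+6)\sqrt\beta$.

To add the two bounds under a lower limit, it suffices that $EH(y_t^{z_1})$ converge. Suppose $z_1>0$, write $y_t=y_t^{z_1}$, and let $y_t'$ be the same process started at $z_1$. The curves increase on $[0,z_1]$. So $y_t'$ decreases stochastically with $t$ and converges in law, and $y_t\le y_t'$. Moreover,

$$\log(y_{t+1}'/y_{t+1})\le\log(y_t'/y_t)-(y_t'-y_t),$$

so $y_t'-y_t\to0$. Thus $y_t$ also converges in law. ∎

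The next example shows that Theorem 6.1 has the right order. An unharvested stock lingers at an intermediate size, where it yields little and is exposed to deep crashes. A good policy cuts the stock below that size and also leaves large stocks alone. No single level does both.

**Theorem 6.2.** *There is an absolute constant $c>0$ with the following property. For each $0<h\le1/100$, some three-point law satisfies (3.1) and (3.2) with $\beta=h^{-2}\log(1/h)$, has $\kappa\le1/h$, and gives*

$$F_1(1)>(c/h)\,C_1(1).$$

*In particular, $L_1(\beta)\ge c\sqrt{\beta/\log\beta}$ for all large $\beta$.*

*Proof.* Put $\ell=\log(1/h)$, so that $\beta=\ell/h^2$ and $\log(e\beta)\le3\ell$. For $K\ge e^{\beta+1}$, use the following law.

| Year | $(a,b)$ | Probability |
|---|---|---|
| ordinary | $(e^{\ell h},\ell)$ | $1-h-h^2$ |
| crowded | $(e\beta,\beta)$ | $h$ |
| abundant | $(K,1)$ | $h^2$ |

Since $\bar b\ge h\beta$, we have $\kappa\le1/h$. The ordinary curve $\sigma(y)=ye^{\ell(h-y)}$ has its mode in $[h,1]$, fixes $h$, and has $\sigma(1)\ge h$. It therefore maps each of $[0,h]$ and $[h,1]$ into itself. Also $\sigma(y)\ge y$ on $[0,h]$.

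*A policy with three escapements.* Start with escapement $1$ and proceed as follows.

- After an abundant year, leave $1$.
- From escapement $1$, leave $1/\beta$ after an ordinary year and $e^{-\beta}$ after a crowded year.
- From escapement $1/\beta$, leave $1$ after a crowded year.
- In all other cases, repeat the previous escapement.

Substitution in (1.1) shows that each decision is feasible. Let $\pi_1,\pi_2,\pi_3$ be the stationary probabilities of $1$, $1/\beta$, and $e^{-\beta}$. Then $(h+h^2)\pi_2\le\pi_1$ and $h^2\pi_3=h\pi_1$, so $\pi_1\ge h/3$. Counting only abundant years that follow escapement $1$ gives

$$F_1(1)\ge\tfrac13h^3(K/e-1).\tag{6.4}$$

*An arbitrary level.* For any $z\in[0,\infty]$, the escapements form a Feller chain on $[0,K]$. Let $\mu$ be a weak limit point of their time-averaged laws. Then $\mu$ is stationary. The ordinary and crowded curves are bounded by $1$, so

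$$V_1(z\mid1)\le\int H\,d\mu\le1+h^2K\int(y\wedge1)\,d\mu.\tag{6.5}$$

We show that the last integral is at most $c_2h^2$, with $c_2$ an absolute constant. Under $\mu$, the one-period increment of any bounded measurable function has mean zero. The functions used below are nondecreasing, so harvesting can only reduce their increments.

First take $\Psi(y)=\max\{-\beta h,\log(y\wedge1)\}$. Its increment is at most $\ell h$ in an ordinary year and at most $\beta h$ in an abundant year. In a crowded year it is at most $3\ell-\beta(y\wedge h)$, for the following reasons.

- If $y<h^2$, the increment of $\log y$ is at most the positive number $3\ell-\beta y$.
- If $h^2\le y\le1$, then $\Psi(y)=\log y\ge-2\ell$, and the increment is at most $\max\{2\ell-\beta h,\,3\ell-\beta y\}$.
- If $y>1$, the bound for $y=1$ applies.

Stationarity gives $0\le\ell h+\beta h^3+3\ell h-\beta h\int(y\wedge h)\,d\mu$, that is,

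$$\int(y\wedge h)\,d\mu\le5h^2.\tag{6.6}$$

This settles the case $z\le h$. Suppose $z>h$.

By (6.6), $\mu[h/2,\infty)\le10h$. Below $h/2$, an ordinary year raises $\log y$ by at least $\ell h/2$. Hence $m=\lceil6/h\rceil$ consecutive ordinary years carry $[h^4,h]$ into $[h/2,h]$, with no harvest along the way. Such a run has probability $(1-h-h^2)^m\ge e^{-7}$. By stationarity,

$$\mu[h^4,\infty)\le c_1h,\qquad c_1=10(e^7+1).\tag{6.7}$$

Next take $\Phi(y)=\log^+((y\wedge1)/h)$, whose values lie in $[0,\ell]$. Its increment is at most $-\ell((y\wedge1)-h)^+$ in an ordinary year and at most $\ell$ in an abundant year. In a crowded year it is at most $\ell\,1\{y\ge h^4\}$, because $e\beta\le h^{-3}$. Stationarity and (6.7) give

$$(1-h-h^2)\int((y\wedge1)-h)^+d\mu\le(c_1+1)h^2.$$

Together with (6.6), this gives $\int(y\wedge1)\,d\mu\le c_2h^2$ with $c_2=2c_1+7$.

By (6.5), $C_1(1)\le1+c_2h^4K$. Comparison with (6.4) for large $K$ proves the theorem with $c=1/(9c_2)$. Every large $\beta$ arises from some $h$, and $1/h=\sqrt{\beta/\ell}\ge\sqrt{\beta/\log\beta}$. ∎

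## 7. Extensions

Mendelssohn and Sobel's assumption (3.6) allows any curve that is first concave and then convex. In that class, any movement of the mode can destroy optimality, and the loss in average gain can be linear in $\beta$.

**Theorem 7.1.** *Let $\beta>1$ and $L<(\beta+1)/2$. There is a model with two growth curves, drawn independently each period, for which $F_1(1)>LC_1(1)$. The curves are continuous, vanish at $0$, and are strictly unimodal with modes $1/\beta$ and $1$. Each is concave to the left of its mode and convex to the right.*

*Proof.* Choose $\varepsilon>0$ with $1+2\varepsilon<\beta$. Put $m_1=(1+\varepsilon)/\beta$ and $m_2=(1+2\varepsilon)/\beta$. The first curve equals $\beta y$ on $[0,1/\beta]$, falls linearly to the value $m_2$ at $m_1$, and then decreases convexly to the limit $m_1$. The second equals $p^{-2}y$ on $[0,1]$ and $p^{-2}(1+1/y)/2$ beyond. Their probabilities are $1-p$ and $p$, with $p$ small.

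Under a level $z\ge m_1$, the escapement never falls below $m_1$. It is therefore at most $m_2$ after every occurrence of the first curve. The same upper bound is trivial if $z<m_1$. Since $Es(y,D)\le1+p^{-1}(y\wedge1)$, it follows that $pC_1(1)\le m_2+2p$.

On the other hand, the escapements $1,1/\beta,1,1/\beta,\dots$ are feasible for every sequence of shocks. They give $pF_1(1)\ge(1+1/\beta)/2-p$. Let $p\to0$ and then $\varepsilon\to0$. ∎

For Ricker curves, two questions remain open: the best constant in Theorem 6.1, and the exact order of $L_1(\beta)$ between $\sqrt{\beta/\log\beta}$ and $\sqrt\beta$.
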